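\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\large Clustered Analogy-Based Expectation Equilibrium\\ with Infinitely Many Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jehiel and Weber (2025) prove that a globally clustered distributional analogy-based expectation equilibrium exists when there are finitely many games and actions. We allow any probability space of two-player games, with compact metric action sets, continuous payoffs and Bregman divergences. Existence holds for all such environments if and only if the atomless part of the space of games is null or saturated. It thus holds for countably many games. It can fail on the Lebesgue interval, either with interval actions and at most two classes per player, or with finite actions and one rational player. A payoff-irrelevant public label always restores it. No label is needed in symmetric environments with a compact interval of actions, unique best responses and squared-error clustering, if all games have strategic complements or all have strategic substitutes.

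\noindent\textbf{Keywords}: Analogy-based expectations, K-means clustering, Equilibrium existence, Saturated probability spaces.\newline
\textbf{JEL Classification Numbers:} C62, C72, D90
\end{abstract}

\section{Introduction}

People rely on categories because they face too many situations to learn about each one. In the analogy-based expectation equilibrium (ABEE) of Jehiel (2005), a player sorts games into a few classes and responds to her opponent's average behavior in each class. Jehiel and Weber (2025), henceforth JW, let the classes be those that minimize her prediction error. Since classes affect behavior and behavior determines the best classes, identical subjects may have to use different partitions. The resulting concept is the globally clustered distributional ABEE, which we abbreviate CD-ABEE. Theorem 1 of JW states that one exists when games and actions are finite in number.

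The case for categories is strongest when there are infinitely many games, and two of JW's three applications have a continuum of games and actions. Their theorem does not cover these. In this paper we determine the spaces of games to which it extends, allowing compact action sets and a class of divergences that includes those used by JW.

We show that every environment on a given space of games has a CD-ABEE exactly when the atomless part of that space is null or saturated. Roughly, saturation says that games can always be told apart by more than their payoffs. Accordingly, existence is recovered on any space once games carry a payoff-irrelevant public label. The unit interval is not saturated, and we construct on it two environments with no CD-ABEE. In the first, actions are real numbers and the players have two classes and one class. In the second, the games are $6\times2$ bimatrix games, one player has two classes and the other is rational.

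Mixing does not help in these examples because subjects cluster aggregate data. If half of a population plays $T$ and half plays $-T$, the other side records the point $0$. Equilibrium may instead require that it record $T$ in half of the games with given payoffs and $-T$ in the other half. This cannot happen when payoffs identify the game.

We then turn to symmetric games with one-dimensional actions and monotone best responses, where no condition on the space of games is needed. With strategic complements there is a globally clustered equilibrium with a single partition. With strategic substitutes there is a symmetric CD-ABEE. In JW's linear model of substitutes, apart from degenerate cases, every symmetric CD-ABEE consists of interval partitions, none of which is shared by a positive mass of subjects.

Section 2 contains the framework and the general results, Section 3 the applications, and Section 4 concludes. The longer proofs are in the Appendix.

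\subsection{Related Literature}

The closest work is JW, whose fixed point argument we adapt as the first step of our existence proof. In their linear model with a continuum of games, they construct locally clustered equilibria under complements (Proposition 8) and rule out a single symmetric interval partition under substitutes (Proposition 9). They report having solved the latter case only with three games. Spiegler (2025) studies a variant in which the number of classes is penalized. Spiegler and Waizmann (2026) select partitions by cross-validation and prove existence in finite games. The role of Bregman divergences in clustering is due to Banerjee et al.\ (2005).

Saturated spaces were introduced by Hoover and Keisler (1984). Keisler and Sun (2009) show that they characterize the existence of pure equilibria in large games, and our main statement is modeled on theirs; see also He, Sun and Sun (2017). In that literature an equilibrium in distributions exists (Mas-Colell, 1984) and the issue is its purification. Here the equilibrium fails to exist although subjects may mix freely over actions and partitions. Our first example borrows the oscillating best responses of Rath, Sun and Yamashige (1995) and Khan, Rath and Sun (1997). Our second is inspired by the chattering of relay controls. What is new in both is that optimal clustering into two classes supplies the infinitely many constraints that such examples need. Restoring existence with a public signal is a familiar idea in dynamic games (Harris, Reny and Robson, 1995).

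\section{Theoretical setup}

\subsection{Strategic environment}

Games $\omega$ are drawn from a probability space $(\Omega,\mathcal F,p)$. There are two roles $i=1,2$, and $j$ is the role other than $i$. The action set $A_i$ is compact metric. Behavior is recorded through a continuous map $\phi_i:A_i\to X_i$, where $X_i$ is a compact convex subset of a separable Hilbert space: a distribution $\sigma\in\Delta A_i$ is recorded as $\int\phi_i\,d\sigma$. A player who chooses $a\in A_i$ and expects $y\in X_j$ has payoff $u_i(a,y,\omega)$, continuous in $(a,y)$ and measurable in $\omega$.

JW's finite model has $X_i=\Delta A_i$ and $\phi_i(a)=\delta_a$. In their applications with real actions, $\phi_i(a)=a$, so that the mean action is recorded.\footnote{The entire distribution can be recorded for any compact metric $A_i$. Take $\phi_i(a)=(2^{-n}f_n(a))_n\in\ell^2$ with $(f_n)$ dense in the unit ball of $C(A_i)$, and let $X_i$ be the image of $\Delta A_i$.}

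Player $i$ uses at most $K_i$ analogy classes. We also allow her to be \emph{rational}, written $K_i=\infty$, meaning that her expectation is correct in each game. One player is rational in JW's matching pennies and monitoring examples.

\subsection{Clustering}

Player $i$ measures errors by a lower semicontinuous function $d_j:X_j\times X_j\to[0,\infty]$ that vanishes exactly on the diagonal. We assume that it is a \emph{Bregman divergence} in the following sense: for some continuous $h_j:X_j\to\mathbb R$, every $\nu\in\Delta X_j$ with mean $\bar y$, and every $c\in X_j$,
\begin{equation}\label{breg}
\int d_j(y,c)\,\nu(dy)=\int h_j\,d\nu-h_j(\bar y)+d_j(\bar y,c).
\end{equation}
The squared distance qualifies, with $h_j(y)=\|y\|^2$. So does the Kullback--Leibler divergence on a finite simplex, with $h_j(y)=\sum_a y_a\ln y_a$. An \emph{environment} on $\Omega$ is a list $(A_i,X_i,\phi_i,u_i,d_i,K_i)_{i=1,2}$ with all these properties.

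Let $x:\Omega\to X_j$ be measurable and $K_i<\infty$. An analogy partition is a measurable map $k:\Omega\to\{1,\dots,K_i\}$, with classes $\alpha_l=k^{-1}(l)$. The expectation in a non-null class is $\beta(\alpha_l)=\E[x\mid\alpha_l]$, and null classes are ignored. The partition is \emph{globally clustered} with respect to $x$ if it minimizes
\[
\mathrm{err}(k)=\sum_l\int_{\alpha_l}d_j\big(x(\omega),\beta(\alpha_l)\big)\,dp .
\]
For $\nu\in\Delta X_j$, put $V_i(\nu)=\inf_{c\in X_j^{K_i}}\int\min_l d_j(y,c_l)\,\nu(dy)$. Spaces of measures carry the weak topology. The next two lemmas collect facts about clustering, most of them standard.

\begin{lemma}\label{L1}
Let $x$ have law $\nu$.
(i) $\inf_k\mathrm{err}(k)=V_i(\nu)$.
(ii) If $\int d_j(x(\omega),c_{k(\omega)})\,dp=V_i(\nu)$, then $k$ is globally clustered, $c_l=\beta(\alpha_l)$ for each non-null class, and almost every game is assigned to a nearest $c_l$.
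(iii) $V_i$ is finite and upper semicontinuous.
\end{lemma}

\begin{lemma}\label{L2}
Let $X_j$ be an interval with the squared distance, and let the support of the law of $x$ have at least $K_i$ points. A globally clustered partition has $K_i$ non-null classes with distinct means, and $p(x=\tau)=0$ if $\tau$ is the midpoint of two consecutive means.
\end{lemma}

By Lemma \ref{L1}, global clustering implies JW's local clustering. Our existence results therefore apply to both notions. Our nonexistence results concern only the global one.

\subsection{Clustered distributional equilibrium}

Each role is filled by a population of subjects $s\in[0,1]$. Subject $s$ uses a partition $k_i(s,\cdot)$ and plays $a_i(s,\omega)\in A_i$, both maps being jointly measurable. Aggregate behavior is
\[
x_i(\omega)=\int_0^1\phi_i\big(a_i(s,\omega)\big)\,ds .
\]

\begin{definition}
A profile $(k_i,a_i)_{i=1,2}$ is a CD-ABEE if, for each $i$ and almost every $s$, (i) $k_i(s,\cdot)$ is globally clustered with respect to $x_j$, and (ii) for almost every $\omega$, $a_i(s,\omega)$ is a best response to the mean of $x_j$ over the class containing $\omega$. For a rational player, (i) is dropped and the mean in (ii) is replaced by $x_j(\omega)$.
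\end{definition}

Mixed actions are included, since the index $s$ can encode a randomizing device. In a finite environment this is JW's concept: their $\lambda_i$ is the distribution of partitions across subjects, and their $\sigma_i(\omega\mid An_i)$ is the distribution of actions among those who use $An_i$.\footnote{JW take exactly $K_i\le|\Omega|$ classes. An optimal partition with fewer classes has zero error, so it can be refined without changing any expectation.} An environment or an equilibrium is \emph{symmetric} if its components are the same for the two roles.

\subsection{Existence}

Split $\Omega$ into countably many atoms and an atomless part $\Omega_c$. When $\Omega_c$ is non-null we give it the conditional probability. An atomless probability space is \emph{saturated} if, for all Polish spaces $U$ and $X$, every $\pi\in\Delta(U\times X)$ and every random element $u$ whose law is the first marginal of $\pi$, there is a random element $x$ such that $(u,x)$ has law $\pi$. We use the following characterization (Hoover and Keisler, 1984; see Keisler and Sun, 2009): an atomless space is saturated if and only if it has no non-null subset on which the $\sigma$-algebra is countably generated modulo null sets. An uncountable product of unit intervals is saturated, and the unit interval is not.

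\begin{theorem}\label{T1}
Every environment on $(\Omega,\mathcal F,p)$ has a CD-ABEE if and only if $\Omega_c$ is null or saturated.
\end{theorem}

JW's theorem is the case of finite $\Omega$ and finite action sets. For other spaces, define the \emph{labeled} version of an environment by replacing $\Omega_c$ with $\Omega_c\times[0,1]$. The label is uniform and independent of $\omega$. It does not enter payoffs, but partitions and actions may depend on it.

\begin{theorem}\label{T2}
On any probability space, the labeled version of every environment has a CD-ABEE. It can be chosen symmetric if the environment is symmetric.
\end{theorem}

The idea is to approximate by finitely many games. Aggregate behavior need not converge pointwise, and taking its weak limit would alter the clustering problem. We therefore express equilibrium as one inequality per role, in which games enter only through the joint law of payoffs and behavior. This inequality survives in the limit, even for divergences that are discontinuous or infinite. Saturation, or the label, turns the limiting law into a function of the game.

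Either of the next two results gives the necessity part of Theorem \ref{T1}.

\begin{proposition}\label{P1}
Suppose $\Omega_c$ is neither null nor saturated. Some environment on $\Omega$ has no CD-ABEE although $A_i=X_i$ are compact intervals, $\phi_i(a)=a$, payoffs are affine in the opponent's action, $d_i$ is the squared distance, $K_1=2$ and $K_2=1$.
\end{proposition}

\begin{proposition}\label{P2}
Suppose $\Omega_c$ is neither null nor saturated. Some family of $6\times2$ bimatrix games on $\Omega$ has no CD-ABEE when $d_2$ is the squared Euclidean distance on $\Delta A_2$, $K_1=2$ and player 2 is rational.
\end{proposition}

Both examples rest on the fact that, for suitable data on the line, a whole interval of thresholds can be optimal for clustering into two classes. Payoffs are designed so that equilibrium data must be of this kind. That fixes their distribution, and so requires that games with the same payoffs be divided between two different behaviors. Details are in the Appendix.

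\section{Applications}

In this section $\Omega$ is arbitrary and there is no label. Call an environment \emph{scalar} if it is symmetric, the action set is a compact interval $X$, $\phi(a)=a$, $d$ is the squared distance, $K$ is finite, and the best response $b(\omega,y)$ is unique. Then $b$ is continuous in $y$ and measurable in $\omega$.

The leading example is the \emph{linear model} in Section 3.3 of JW:
\[
b(\mu,y)=A+\mu B+\mu Cy,\qquad 0<C<1,
\]
where $\mu$ has a density with support $[0,1]$ (complements) or $[-1,0]$ (substitutes). We take $X=[-\bar a,\bar a]$ with $\bar a\ge(|A|+|B|)/(1-C)$. Since $b(\mu,\cdot)$ maps $X$ into itself, the equilibria below remain equilibria when all real actions are allowed.

\subsection{Strategic Complements}

\begin{proposition}\label{P3}
A scalar environment in which every $b(\omega,\cdot)$ is nondecreasing has a CD-ABEE in which all subjects in both roles use the same partition. In the linear model its classes can be taken to be intervals.
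\end{proposition}

The proof maximizes a potential, in the spirit of Monderer and Shapley (1996).

\medskip\noindent\textbf{Proof.} Fix $y_0\in X$ and let $\Psi(\omega,y)=\int_{y_0}^y b(\omega,t)\,dt-y^2/2$. Choose $c\in X^K$ to maximize the continuous function $\int\max_l\Psi(\omega,c_l)\,dp$. Let $k(\omega)$ be the smallest maximizing index, $\beta(\omega)=c_{k(\omega)}$ and $x(\omega)=b(\omega,\beta(\omega))$. Take any measurable $\beta':\Omega\to X$ with at most $K$ values. As $b(\omega,\cdot)$ is nondecreasing,
\begin{align*}
0\ge\E\big[\Psi(\omega,\beta')-\Psi(\omega,\beta)\big]
&\ge\E\big[x(\beta'-\beta)-\tfrac12(\beta'^2-\beta^2)\big]\\
&=\tfrac12\,\E\big[(x-\beta)^2-(x-\beta')^2\big].
\end{align*}
By Lemma \ref{L1}(ii), $k$ is globally clustered with respect to $x$ and $\beta$ gives its class means. By construction $x$ is a best response to $\beta$. In the linear model $\Psi$ is affine in $\mu$, so the classes are intervals. \textbf{Q.E.D.}

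\subsection{Strategic Substitutes}

\begin{proposition}\label{P4}
A scalar environment in which every $b(\omega,\cdot)$ is nonincreasing has a symmetric CD-ABEE.
\end{proposition}

The reason is that, given the distribution of class means, each game admits only one symmetric aggregate behavior. The label of Theorem \ref{T2} then goes unused. In the linear model we can say how much heterogeneity is required.

\begin{proposition}\label{P5}
Consider the linear model with substitutes, $K\ge2$ and $B\ne-AC$, and identify partitions that differ on a null set. In every symmetric CD-ABEE, aggregate behavior agrees almost everywhere with a continuous monotone function of $\mu$, almost every subject uses $K$ intervals, and no partition is used by a positive mass of subjects.
\end{proposition}

Intuitively, if many subjects switched classes at the same data value, behavior would be pushed toward that value from both sides and would accumulate there. An optimal clustering never places a boundary at such a point.

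\section{Conclusion}

With compact action sets, the existence theorem for clustered equilibria extends exactly to the spaces of games whose atomless part is null or saturated. Elsewhere, equilibrium may require that subjects categorize games by features irrelevant to payoffs. One case is left open. If both action sets and both numbers of classes are finite, our existence results apply, but we do not know whether the label can be dispensed with on the unit interval.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{L1}.}
We drop the role indices. Applying (\ref{breg}) in each non-null class gives
\[
\int d(x,c_{k(\omega)})\,dp=\mathrm{err}(k)+\sum_lp(\alpha_l)\,d(\beta(\alpha_l),c_l).
\]
Minimizing over $c$ and $k$, in either order, gives (i). A pair that attains the infimum is optimal in each variable, which gives (ii).

For (iii), consider Borel functions $f_1,\dots,f_K\ge0$ on $X$ that sum to one. Let $w_l=\int f_l\,d\nu$ and $m_l=\int yf_l(y)\,\nu(dy)/w_l$, omitting terms with $w_l=0$. By (\ref{breg}),
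\[
J(f,\nu):=\int h\,d\nu-\sum_lw_lh(m_l)=\sum_l\int f_l(y)\,d(y,m_l)\,\nu(dy)\ge V(\nu).
\]
By (i), applied on $(X,\nu)$, the infimum over indicator functions is $V(\nu)$. Since $h$ is bounded and continuous, $J$ is finite and $L^1(\nu)$-continuous in $f$. Hence $V(\nu)$ is also the infimum over continuous $f$. For such $f$, $J$ is continuous in $\nu$. \textbf{Q.E.D.}

\medskip\noindent\textbf{Proof of Lemma \ref{L2}.}
The partition and its means attain $V_i$. If there were fewer than $K_i$ distinct means, adding another point of the support to them would strictly lower the error. Now let $\tau$ be the midpoint of consecutive means $c_l<c_{l+1}$. The set $\alpha_l\setminus\{x=\tau\}$ is non-null because $c_l<\tau$. Assigning all of $\{x=\tau\}$ to class $l$, or all of it to class $l+1$, still attains $V_i$ with the same $c$. By Lemma \ref{L1}(ii), class $l$ has mean $c_l$ in both cases. This forces $p(x=\tau)=0$. \textbf{Q.E.D.}

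\medskip\noindent\textbf{A reformulation of equilibrium.}
Let $U_i=C(A_i\times X_j)$, a separable Banach space. We view payoffs as a Borel random element $u=(u_1,u_2)$ of $U=U_1\times U_2$. Suppose $K_i<\infty$. For $v\in U_i$, $y=(y_1,y_2)\in X_1\times X_2$ and $\lambda\in\Delta(X_j^{K_i})$, set
\[
R_i(v,y,\lambda)=\min_\gamma\int\Big[d_j(y_j,c_l)+\max_{a'}v(a',c_l)-v(a,c_l)\Big]\gamma(dc,dl,da).
\]
The minimum is over probabilities $\gamma$ on $X_j^{K_i}\times\{1,\dots,K_i\}\times A_i$ with first marginal $\lambda$ and $\int\phi_i(a)\,d\gamma=y_i$. It is $+\infty$ if there are none. For a rational player, put $V_i=0$, ignore $\lambda$, and minimize $\int[\max_{a'}v(a',y_j)-v(a,y_j)]\,d\gamma$ over $\gamma\in\Delta A_i$ with $\int\phi_i\,d\gamma=y_i$.

The objective is nonnegative and jointly lower semicontinuous, the constraints are closed, and $\gamma$ ranges over a compact metric space. So $R_i$ is lower semicontinuous and has a Borel minimizer wherever it is finite (Bertsekas and Shreve, 1978, Proposition 7.33).

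\begin{lemma}\label{L3}
A measurable $x=(x_1,x_2)$ is almost everywhere the aggregate behavior of a CD-ABEE if and only if, for some $\lambda_1,\lambda_2$,
\begin{equation}\label{red}
\int R_i\big(u_i(\omega),x(\omega),\lambda_i\big)\,dp\le V_i(\text{law of }x_j),\qquad i=1,2.
\end{equation}
In a symmetric environment, symmetric equilibria correspond to $x_1=x_2$ and $\lambda_1=\lambda_2$.
\end{lemma}

\noindent\textbf{Proof.} We treat $K_i<\infty$. For a rational player, delete the variables $c$ and $l$.

Given an equilibrium, let $c(s)$ list the class means of subject $s$, giving null classes the mean of her first non-null class. This map is measurable by Fubini's theorem. Let $\lambda_i$ be its law. In game $\omega$, the law of $(c(s),k_i(s,\omega),a_i(s,\omega))$ is a feasible $\gamma$. Almost every subject has total error $V_i$ and zero payoff loss, so Tonelli's theorem gives (\ref{red}).

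Conversely, assume (\ref{red}). Then $R_i$ is finite almost everywhere, and we select a measurable minimizer $\gamma_\omega$. Disintegrate it into $\lambda_i$ and a kernel from $(\omega,c)$ to $(l,a)$ (Bertsekas and Shreve, 1978, Proposition 7.27). Represent this kernel by a measurable function of $(\omega,c,\xi)$ with $\xi$ uniform on $[0,1]$ (Kallenberg, 2002, Lemma 3.22). Choose $s\mapsto(c(s),\xi(s))$ with law $\lambda_i\otimes\mathrm{Leb}$. This defines $k_i(s,\omega)$ and $a_i(s,\omega)$, with aggregate $x_i$ almost everywhere.

For every $s$, the error $\int d_j(x_j,c_{k_i(s,\omega)}(s))\,dp$ is at least $V_i$ and the integrated payoff loss is nonnegative. By (\ref{red}), the average of their sum is at most $V_i<\infty$. So for almost every $s$ the error is $V_i$ and the loss is zero. Lemma \ref{L1}(ii) now gives both equilibrium conditions. In the symmetric case, use the same construction for both roles. \textbf{Q.E.D.}

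\medskip\noindent\textbf{Proof of Theorem \ref{T2} and of sufficiency in Theorem \ref{T1}.}

\emph{Step 1: finitely many games.} Let $\Omega$ be finite with no null points. For a partition $k$ and $x_j\in X_j^\Omega$, let $B_i(k,x_j)\subset X_i^\Omega$ be the set of behaviors produced by mixed best responses to the class means. It is nonempty, compact and convex, and has a closed graph in $x_j$. Let $M_i(x_j)$ be the convex hull of the union of these sets over the globally clustered $k$. For a rational player, use only the finest partition. There are finitely many partitions, and their errors are continuous in $x_j$ by (\ref{breg}). So $M_i$ has a closed graph and nonempty compact convex values.

The Kakutani--Fan--Glicksberg theorem gives $x$ with $x_i\in M_i(x_j)$ for both $i$. Dividing the subjects according to the convex weights and the mixed actions yields a CD-ABEE. In the symmetric case, apply the theorem to $M_1$ alone.

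\emph{Step 2: approximation.} Choose simple $U$-valued functions $u^n\to u$ almost everywhere. Choose finite measurable partitions $\Pi_n$ of $\Omega$ such that $u^n$ is almost everywhere constant on each cell and the first $n$ atoms (all of them, if there are fewer) are cells. Apply Step 1 with the non-null cells as games. By Lemma \ref{L3}, there are $\Pi_n$-measurable $x^n$ and measures $\lambda^n_i$ such that $(u^n,x^n,\lambda^n)$ satisfies (\ref{red}).

Pass to a subsequence along which $\lambda_i^n\to\lambda_i$ and $x^n$ converges on every atom. Define $x$ on the atoms as this limit. If $\Omega_c$ is non-null, the conditional laws of $(u^n,x^n)$ on $\Omega_c$ are tight, since the laws of $u^n$ converge and $X_1\times X_2$ is compact. Along a further subsequence they converge to some $\pi$, whose first marginal is the conditional law of $u$.

\emph{Step 3: the limit.} If $\Omega_c$ is saturated, define $x$ on it so that $(u,x)$ has conditional law $\pi$. In the labeled version, do the same by using the label to sample $x$ from its conditional law given $u$ under $\pi$. In all cases the law of $(u^n,x^n,\lambda^n)$ converges to that of $(u,x,\lambda)$. As $R_i\ge0$ is lower semicontinuous and $V_i$ is upper semicontinuous,
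\[
\E R_i(u_i,x,\lambda_i)\le\liminf_n\E R_i(u_i^n,x^n,\lambda_i^n)\le\limsup_nV_i(\text{law of }x_j^n)\le V_i(\text{law of }x_j).
\]
Lemma \ref{L3} gives an equilibrium. The equalities $x_1^n=x_2^n$ and $\lambda_1^n=\lambda_2^n$, when they hold, pass to the limit. \textbf{Q.E.D.}

\medskip\noindent\textbf{A preliminary for Propositions \ref{P1} and \ref{P2}.}
Under their hypothesis there is a non-null atomless set $E$ whose $\sigma$-algebra is countably generated modulo null sets. Encode the generators in one real random variable and apply its distribution function, which is continuous. The result is uniform on $[0,1]$ given $E$, and it \emph{generates} $E$: every real measurable function on $E$ is almost everywhere a Borel function of it. By using subintervals, we can cut $E$ into pieces of prescribed masses, each generated by a variable with any prescribed atomless law.

\medskip\noindent\textbf{Proof of Proposition \ref{P1}.}

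\emph{Step 1: clustering into two classes.} For a bounded random variable $x$, the pair $(\tau-r,\tau+r)$ with $r\ge0$ has error $\E(|x-\tau|-r)^2$. The unique best $r$ is $\E|x-\tau|$, and it leaves the error $\E x^2-2\tau\E x+\tau^2-(\E|x-\tau|)^2$. So if $\E|x|=1$, the pair $(-1,1)$ is optimal if and only if
\begin{equation}\label{two}
(\E|x-\tau|)^2\le1-2\tau\E x+\tau^2\quad\text{for all }\tau.
\end{equation}
It is the only optimal pair if the inequality is strict for $\tau\neq0$.

For $m\in(-1,0)$ let $\rho(\tau)=\sqrt{1-2m\tau+\tau^2}$. Let $W_0$ have density $\rho''/2$, a shifted and scaled Student law with two degrees of freedom. Its mean is $m$. Also $\E|W_0-\tau|=\rho(\tau)$, because both sides have the same second derivative and differ from $|\tau-m|$ by $o(1)$ at infinity. Define $W$ by replacing $W_0$ with its conditional mean $w_+$ on $\{W_0>\frac12\}$ and with its conditional mean $w_-$ on $\{W_0<-\frac12\}$. Then $\E W=m$ and
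\[
\E|W-\tau|\le\rho(\tau),\quad\text{with equality for }|\tau|\le\tfrac12 .
\]
The variable $S=\sgn W$ has mean $-\rho'(0)=m$. So for $\tau\ne0$ we have $\E|S-\tau|<\sqrt{\E(S-\tau)^2}=\rho(\tau)$. For $\delta>0$, the variable $(W+\delta S)/(1+\delta)$ has mean $m$ and mean absolute value $1$. By convexity it satisfies (\ref{two}) strictly for $\tau\ne0$. Hence the only optimal pair for $W+\delta S$ is $(-1-\delta,1+\delta)$.

\emph{Step 2: the environment.} As $m\to-1$, $\Pr(W=w_-)=(1+\rho'(-\frac12))/2\to1$. We can thus fix $m$ and split $\Omega$ into $\Omega_-$, $\Omega_+$ and $G$, with $\Omega_+\cup G\subset E$, whose masses are those of $\{W=w_-\}$, $\{W=w_+\}$ and $\{|W|\le\frac12\}$. Let $G$ be generated by $T$, distributed as $|W|$ given $|W|\le\frac12$. For real $n>0$ put
\[
q(T)=\frac{\rho''(T)}{\rho''(T)+\rho''(-T)}\in(0,1),\qquad g_n(T)=\cos(nT)-\cos(\pi q(T)).
\]
Here $q(T)$ is the probability that $W>0$ given $|W|=T$. The function $g_n$ is analytic and $g_n(0)=1$, so its zeros form a null set.

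Let $x_{\delta,n}$ equal $w_\pm\pm\delta$ on $\Omega_\pm$ and $(T+\delta)\sgn g_n(T)$ on $G$. As $n\to\infty$, $nT$ modulo $2\pi$ becomes uniform and independent of $T$, by the Riemann--Lebesgue lemma. So $x_{\delta',n}$ converges in law to $W+\delta S$ as $(\delta',n)\to(\delta,\infty)$. The error is jointly continuous in the law and the pair, so limits of optimal pairs are optimal. By Step 1 and compactness, for each $\delta_0>0$ the following holds for all large $n$, uniformly in $\delta\in[\delta_0,1]$:
\begin{equation}\label{wide}
\text{every optimal pair $c_-<c_+$ for $x_{\delta,n}$ has $c_-<-1$ and $c_+>1$.}
\end{equation}
Choose a continuous function $n(\cdot)$ on $(0,\infty)$ so that (\ref{wide}) holds with $n=n(\delta)$ for all $\delta\in(0,1]$.

Take $A_1=[0,1]$ and $A_2=[w_--1,w_++1]$. On $\Omega_\pm$ let
\[
u_1(a,y)=-(a-1\pm y)^2,\qquad u_2(a,y)=-(a-w_\pm\mp y)^2 .
\]
On $G$ let $u_1(a,y)=-a^2$ and, with $z=(|a|-T)^+$,
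\[
u_2(a,y)=-(|a|-T-y)^2-z\,\big(-\sgn(a)\,g_{n(z)}(T)\big)^+ .
\]
The last term is read as $0$ when $z=0$. It is continuous in $a$ because $|g_n|\le2$. Dropping the terms in $y^2$ makes all payoffs affine in $y$ and changes no best response.

\emph{Step 3: no equilibrium.} Suppose there is a CD-ABEE, and write $x=x_2$. As $K_2=1$, player 2 expects $\delta=\E x_1$ in every game. If $\delta>0$, his best response is almost everywhere unique and $x=x_{\delta,n(\delta)}$. If $\delta=0$, then $x=w_\pm$ on $\Omega_\pm$ and $|x|\le T$ on $G$. In either case, by Lemmas \ref{L1} and \ref{L2}, a subject in role 1 has means $c_-<c_+$ and expects $c_\pm$ on $\Omega_\pm$. She plays $0$ almost everywhere exactly when $c_-\le-1$ and $c_+\ge1$. By (\ref{wide}), $\delta>0$ would imply $\delta=0$.

So $\delta=0$, and some optimal partition has $c_-\le-1$ and $c_+\ge1$. If $p_\pm$ are the masses of its classes,
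\[
1\le p_+c_+-p_-c_-\le\E|x|\le\E|W|=1 .
\]
Thus $(c_-,c_+)=(-1,1)$, $|x|=T$ almost everywhere on $G$, and (\ref{two}) holds.

Let $\theta=\E x-m$. The laws of $x$ and $W$ agree outside $[-\frac12,\frac12]$, so $\E|x\mp\frac12|=\rho(\pm\frac12)\mp\theta$. At $\tau=\pm\frac12$, (\ref{two}) becomes
\[
\theta^2\le\big(2\rho(\tfrac12)-1\big)\theta,\qquad\theta^2\le-\big(2\rho(-\tfrac12)-1\big)\theta .
\]
Since $\rho(\pm\frac12)>\frac12$, we get $\theta=0$. Now (\ref{two}) gives $\E|x-\tau|\le\E|W-\tau|$ for $|\tau|\le\frac12$. But $|x-\tau|+|x+\tau|=2\max(|x|,|\tau|)$, and $|x|$ has the law of $|W|$. So all these inequalities are equalities. Differentiating in $\tau$, the laws of $x$ and $W$ agree on $(-\frac12,\frac12)$. Hence $p(x>0\mid T)=q(T)\in(0,1)$ on $G$. This is impossible, because $x$ is a function of $T$ on $G$. \textbf{Q.E.D.}

\medskip\noindent\textbf{Proof of Proposition \ref{P2}.}

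\emph{Step 1: the environment.} Player 2 has actions $0$ and $1$. Write $x(\omega)$ for the frequency of action $1$. The divergence is then twice the squared distance on $[0,1]$.

Take disjoint sets $\Omega_1,G\subset E$ with masses $p_1=p(E)/2$ and $\varepsilon$. Let $\Omega_0$ be the rest of $\Omega$, with mass $p_0$. On $\Omega_0$ and $\Omega_1$, actions $0$ and $1$ respectively are strictly dominant for player 2, and player 1's payoff is zero. Split $G$ into $G'$ and $G''$, where $G''$ has the share $\kappa=1/32$. Let $\mu$ be uniform on $(0,1)$ on $G'$, and let $G''$ be generated by $T$, uniform on $(0,\frac12)$.

For $z\in[-1,1]$ put $q=q(z)=p_0+\varepsilon(1+z)/2$ and
\begin{equation}\label{LH}
L(z)=m-\sigma\sqrt{(1-q)/q},\qquad H(z)=m+\sigma\sqrt{q/(1-q)},
\end{equation}
where $(m,\sigma)$ is the unique solution of $L(-1)=0$ and $H(1)=1$. Then $\sigma>0$, so $L$ and $H$ are strictly increasing. As $\varepsilon\to0$ we have $\sigma^2\sim p_0p_1$, and therefore $L(z)\sim\varepsilon(1+z)/(4p_0)$ and $1-H(z)\sim\varepsilon(1-z)/(4p_1)$. Fix $\varepsilon<\min(p_0,p_1)/2$ so small that
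\begin{equation}\label{eps}
L(1)<\tfrac12<H(-1),\qquad L(-\tfrac12)>\frac{\varepsilon}{16p_0},\qquad1-H(\tfrac12)>\frac{\varepsilon}{16p_1}.
\end{equation}
Let $\zeta(y)=L^{-1}(\min\{y,L(1)\})$ for $0\le y\le\frac12$, and $\zeta(y)=H^{-1}(\max\{y,H(-1)\})$ for $\frac12<y\le1$.

We describe a game in $G$ by a step function $v$ on $[0,1]$, constant on the six open intervals cut out by points $\theta_1<\dots<\theta_5$. Player 1's action $l\in\{1,\dots,6\}$ pays $\sum_{l'<l}(a_2-\theta_{l'})$. She therefore chooses the index of the interval that contains her expectation, or either adjacent index at an endpoint. Player 2 gets $0$ from action $0$, and the value of $v$ on interval $l$ from action $1$. Let $\Gamma(\omega)$ be the average of this value over the subjects in role 1. As player 2 is rational, in equilibrium $x=1$ where $\Gamma>0$ and $x=0$ where $\Gamma<0$.

On $G'$ take $v(y)=\mu-\one\{y>\frac12\}$. On $G''$ take $M=10^4$ and
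\[
v(y)=\begin{cases}f_T(\zeta(y))+M\one\{\zeta(y)<-T\}&\text{if }y\le\frac12,\\ f_T(\zeta(y))-M\one\{\zeta(y)>T\}&\text{if }y>\frac12,\end{cases}
\]
where
\begin{align*}
\pi_T(z)&=\kappa^{-1}\big[\tfrac{1-T}{2}-(1-\kappa)\one\{z>T\}\big],\\
f_T(z)&=\pi_T(-z)-\pi_T(z)+\psi(T)\big[1-2T-\pi_T(z)-\pi_T(-z)\big].
\end{align*}
Here $\psi(T)=\sum_{n\ge1}2^{-n}T_{2n}$, with $T_k$ the $k$th binary digit of $T$. The five cut points are $L(\pm T)$, $\frac12$ and $H(\pm T)$, and $|f_T|\le129$.

The function $\psi$ agrees with a Lipschitz function only on a null set. Indeed, on a dyadic interval of length $4^{-n}$, $\psi$ is uniformly distributed over a range of length $2^{-n}$, while a Lipschitz function varies by $O(4^{-n})$. So they agree on a fraction $O(2^{-n})$ of the interval.

\emph{Step 2: ranks.} Suppose there is a CD-ABEE. Statements about games and subjects hold almost everywhere. Ordering the games in $G$ by $x$, and breaking ties with the variable that generates $E$, gives a rank $r:G\to[-1,1]$ that is uniformly distributed and of which $x$ is a nondecreasing function. By Lemmas \ref{L1} and \ref{L2}, each subject in role 1 has a \emph{cut} $z\in[-1,1]$: her lower class is $\Omega_0\cup\{r<z\}$ and her upper class is $\Omega_1\cup\{r>z\}$. Games with $x=0$ are in the lower class and games with $x=1$ are in the upper class. The class means satisfy
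\begin{equation}\label{means}
c_-(z)\le\frac{\varepsilon(1+z)}{2p_0}<\tfrac12,\qquad1-c_+(z)\le\frac{\varepsilon(1-z)}{2p_1}<\tfrac12 .
\end{equation}
Let $\Lambda$ be the distribution of cuts and $F$ its distribution function.

On $G'$ we have $\Gamma=\mu-F(r)$. If $\Gamma>0$, then $x=1$ and so $F(r)=1$, which is absurd. The case $\Gamma<0$ is excluded in the same way. Thus $F(r)=\mu$ on $G'$. As $\mu$ is uniform, $F$ has no jumps. The inclusions $\{\mu<F(z)\}\subset\{r<z\}\subset\{\mu\le F(z)\}$ show that $r$ has law $\Lambda$ on $G'$. If $\nu$ is the law of $r$ on $G''$, it follows that
\begin{equation}\label{mix}
(1-\kappa)\Lambda+\kappa\nu=\text{the uniform law on }[-1,1].
\end{equation}

\emph{Step 3: expectations reveal the cut.} We claim that $-1$ is in the support of $\Lambda$. Otherwise, by (\ref{mix}), a non-null set of games in $G''$ lies in the lower class of all subjects, so that $x<1$ there. By (\ref{mix}) again, $\Lambda([-1,-\frac78])\ge\frac1{16}-\kappa=\frac1{32}$. Subjects with these cuts have $c_-<L(-\frac12)<L(-T)$, by (\ref{eps}) and (\ref{means}). In those games $\Gamma\ge M/32-129>0$, so $x=1$, a contradiction. Symmetrically, $1$ is in the support.

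The error of a cut is continuous in $z$, so every cut in the support is optimal. For such a cut, $qc_-+(1-q)c_+=\E x$, and the between-class variance $q(1-q)(c_+-c_-)^2$ takes its maximal value $\hat\sigma^2$. Hence $c_-$ and $c_+$ are given by (\ref{LH}) with $(\E x,\hat\sigma)$ in place of $(m,\sigma)$. Since $c_-(-1)=0$ and $c_+(1)=1$, the constants coincide. So $c_-=L$ and $c_+=H$ on the support, and $\zeta$ recovers a subject's cut from either of her expectations.

Because $\pm1$ are in the support, each game in $G$ is in the lower class of some subjects and the upper class of others. So $0<x<1$ and $\Gamma=0$ on $G$. For $\tau\in[0,\frac12]$ put
\begin{gather*}
P(\tau)=\nu((\tau,1]),\qquad N(\tau)=\nu([-1,-\tau)),\\
e(\tau)=1-2\tau-P(\tau)-N(\tau),\qquad D=N-P+\psi e .
\end{gather*}
By (\ref{mix}), $P$ and $N$ are Lipschitz and $\int f_T\,d\Lambda=D(T)$. As $\Lambda$ has no atoms, the equation $\Gamma=0$ on $G''$ reads
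\begin{equation}\label{relay}
D(T)=M\Lambda(\{z:T<z<r\})-M\Lambda(\{z:r<z<-T\}).
\end{equation}
In particular, $D(T)>0$ implies $r>T$, and $D(T)<0$ implies $r<-T$.

\emph{Step 4: the contradiction.} Probabilities are now conditional on $G''$, where $r=r(T)$ is a Borel function of $T$, and $T$ has density $2$. Let $\eta$ be the essential supremum of $(|r|-T)^+$, and put
\[
I(\tau)=\Pr(|r|\le\tau<T),\qquad O(\tau)=\Pr(T\le\tau<|r|).
\]
Then $O\le2\eta$, and $e=I-O$ on $[0,\frac12]$.

First, $I\le2\eta$. On the open set $\{e\ne0\}$ the function $(P-N)/e$ is locally Lipschitz, so it differs from $\psi$ almost everywhere. Hence $D(T)\neq0$, and so $|r|>T$, for almost all $T$ in this set. Given $\tau\le\frac12$, let $\tau'$ be the first point of $[\tau,\frac12]$ at which $e\le0$. It exists because $e(\frac12)\le0$. Games with $\tau<T<\tau'$ have $|r|>T$ and do not count in $I(\tau)$. So $I(\tau)\le I(\tau')\le O(\tau')\le2\eta$. For $\tau>\frac12$, $I(\tau)=0$. It follows that $|e|\le2\eta$.

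Second, let $Y(\tau)=2\int_\tau^{1/2}\sgn r(t)\,dt$. Then $|P-N-Y|\le I+O\le4\eta$, so $|D+Y|\le6\eta$. Where $Y>6\eta$ we have $D<0$, hence $r<0$ and $Y'=2$ almost everywhere. So if $Y$ exceeded $6\eta$ at some point it would keep increasing, contrary to $Y(\frac12)=0$. The symmetric argument bounds $Y$ from below. Thus
\begin{equation}\label{Y}
|Y|\le6\eta,\qquad|D|\le12\eta .
\end{equation}

Third, $\eta=0$. If not, take a game satisfying (\ref{relay}) with $T=\tau$ and $|r|=\tau+\eta'$, where $0<\eta'\le\eta$. Let $J$ be the nonempty interval in (\ref{relay}), of length $\eta'$. A game with rank in $J$ has $T\le\tau$, or $\tau<T\le\tau+\eta'$, or $T>\tau+\eta'$. So
\[
\nu(J)\le O(\tau)+2\eta'+I(\tau+\eta')\le6\eta .
\]
By (\ref{mix}), $\Lambda(J)\ge\eta'/2-6\kappa\eta$. By (\ref{relay}) and (\ref{Y}), $M\Lambda(J)\le12\eta$. Taking $\eta'$ arbitrarily close to $\eta$ gives $5M/16\le12$, which is false.

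Now (\ref{Y}) gives $Y\equiv0$, so $r=0$ almost everywhere on $G''$. This contradicts (\ref{mix}). \textbf{Q.E.D.}

\medskip\noindent\textbf{Proof of Proposition \ref{P4}.}
Take a symmetric CD-ABEE of the labeled version, given by Theorem \ref{T2}. Let $x$ be its aggregate behavior and $\lambda$ the law of class means from the proof of Lemma \ref{L3}. For $\xi\in X$, let $q_c^-(\xi)\le q_c^+(\xi)$ be the smallest and largest entries of $c$ nearest to $\xi$. By Lemma \ref{L1}(ii), for almost every game and label, the value $\xi$ of $x$ satisfies
\begin{equation}\label{point}
\int b\big(\omega,q_c^+(\xi)\big)\,\lambda(dc)\le\xi\le\int b\big(\omega,q_c^-(\xi)\big)\,\lambda(dc).
\end{equation}
If $\xi<\xi'$, then $q_c^+(\xi)\le q_c^-(\xi')$ for every $c$. If both were solutions, we would get $\xi\ge\xi'$. So (\ref{point}) has at most one solution, and $x$ is almost everywhere a function of $\omega$ alone. Then (\ref{red}) holds on $\Omega$ itself, and Lemma \ref{L3} applies. \textbf{Q.E.D.}

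\medskip\noindent\textbf{Proof of Proposition \ref{P5}.}
Take a symmetric CD-ABEE, and define $\lambda$ and $q_c^\pm$ as above. Let
\[
Q(\xi)=\Big[\int q_c^-(\xi)\,d\lambda,\ \int q_c^+(\xi)\,d\lambda\Big],\qquad Z(\mu,\xi)=A+\mu B+\mu C\,Q(\xi).
\]
Condition (\ref{point}) says that $\xi\in Z(\mu,\xi)$. The correspondence $Z$ has a closed graph and its values are intervals in $X$. So for each $\mu$ there is a solution, by Kakutani's theorem. It is unique as shown above, hence continuous in $\mu$, and it equals aggregate behavior almost everywhere. Call it $x(\mu)$.

For fixed $\tau$, the endpoints of $Z(\mu,\tau)$ are affine in $\mu\le0$. So each level set of $x$ is an interval, and $x$, being continuous, is monotone. If $x\equiv\tau$, all class means equal $\tau$, and $\tau=A+\mu(B+C\tau)$ for all $\mu$. This would give $B=-AC$. So the support of the law of $x$ is a nondegenerate interval. By Lemmas \ref{L1} and \ref{L2}, almost every subject uses $K$ intervals.

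Suppose a positive mass of subjects shares a partition, and let $\tau$ be the midpoint of two of its consecutive means. Then $Q(\tau)$ has positive length, and so does $Z(\mu,\tau)$ for $\mu<0$. There are $\mu_1,\mu_2<0$ with $x(\mu_1)<\tau<x(\mu_2)$. By the monotonicity of $Q$, $Z(\mu_1,\tau)$ lies below $\tau$ and $Z(\mu_2,\tau)$ lies above it. At some $\mu$ between them, $\tau$ is the center of $Z(\mu,\tau)$. Then $x=\tau$ on a neighborhood of $\mu$, contrary to Lemma \ref{L2}. \textbf{Q.E.D.}

\end{document}
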